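# The Minimal Number of Updates in Fixed-Time Control of Constrained Pure-Feedback Systems with Uncertain Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an additive constant, how many input updates are needed to bring a constrained pure-feedback system of order $n$ within $\varepsilon$ of its target by a fixed deadline. The gains are unknown and may vary in time within a known positive interval, the drift is linearly bounded in the error, and the state is measured exactly. All deterministic causal strategies with piecewise constant input are allowed. The initial set is a small ball or, more generally, a set with nonzero output error from which the task is feasible with time to spare. Let $k$ be the largest index of a constrained variable, the input having index $n+1$. For $k\le2$ the number of updates stays bounded as $\varepsilon\to0$. For $k\ge3$ the worst-case minimum is $\gamma_{n,k}^{-1}\ln\ln(1/\varepsilon)+O(1)$, where $\gamma_{n,k}$ is given by an explicit recursion and depends only on $n$ and $k$. Under full-state constraints, $\gamma_{n,n}^{-1}$ is asymptotic to a constant times $2^n$. A controller triggered by zero crossings attains the bound.

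## I. INTRODUCTION

Fixed-time control [1] and prescribed-time control [2] require convergence by a deadline that does not depend on the initial state. State constraints are commonly added through barrier functions [3] or nonlinear changes of coordinates [4]. To save communication, the resulting laws are implemented with event triggers, such as the fixed, relative and switched thresholds of [5].

Gong, Wang, Jiang, Wang and Ji [6] combine a deadline, full-state constraints and unknown pure-feedback dynamics. They compare four triggering strategies by counting updates in a simulation. This raises a question that no comparison of particular rules can settle. What is the smallest count that any strategy can guarantee, and how much of it is caused by the constraints?

The closest results concern other settings. A known small-time locally controllable system with full Lie rank can be steered exactly, near the equilibrium, by a piecewise constant input; see [7, Lemma 5]. That paper also quantifies the approximation of chattering controls by controls of bounded variation. Under uncertainty, sampled homogeneous controllers give an accuracy polynomial in the sampling step [8], and [9] practically stabilizes a perturbed double integrator with boundedly many switches on compact intervals. Among converse results, [10] bounds transmission rates for event-triggered linear systems with delay, and [11] bounds the accumulated gain needed for prescribed-time accuracy. The recent review [12] discusses inter-event times under a deadline among the remaining problems. To our knowledge, neither the optimal update count nor its dependence on the constraints has been determined.

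Under Assumptions 1 and 2 below, our contributions are the following.

- We find the minimal worst-case count to within $O(1)$, for every order $n\ge2$ and every choice of constrained variables. The lower bound covers all deterministic causal strategies, including adaptive ones and the four types in [6].
- We show that constraints on $x_1$ and $x_2$ alone leave the count bounded. If the largest constrained index is $k\ge3$, the coefficient of $\ln\ln(1/\varepsilon)$ is within absolute constant factors of $(n-k+3)2^k$.
- We construct a controller that attains the count. It drives one coordinate to zero per update, in an order given by a tree recursion.

Several tools are borrowed. Weighted dilations are standard in homogeneous control [8]. Measuring an iteration by its order of convergence per step follows Kung and Traub [13]. The potential in Lemma 2 is an antinorm of the kind used for lower spectral radii [14], and the midpoint estimate in Section III-B is of Landau–Kolmogorov type. No result from these works is assumed.

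Section II states the problem and develops a combinatorial model of it. Section III gives the controller and proves optimality. Section IV works out examples, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. System Model

For $n\ge2$, consider

$$\dot x_i=h_i(t,\bar x_{i+1})\quad(i<n),\qquad \dot x_n=g(t)+h_n(t,\bar x_n).\tag{1}$$

Here $\bar x_i=(x_1,\dots,x_i)$, the vector $x=\bar x_n$ is the deviation from the target, and $g$ is the input. We write $x_{n+1}=g$ and use the maximum norm. This is the structure in [6], with time dependence allowed. Corollary 1 treats a time-invariant class.

**Assumption 1.** Constants $0<\underline b<1<\bar b$ and $L\ge0$ are known. The functions $h_i$ are smooth, $|h_n|\le L\|x\|$, and for $i<n$ one can write at every point

$$h_i=b_ix_{i+1}+f_i,\qquad b_i\in[\underline b,\bar b],\qquad |f_i|\le L\|\bar x_i\|.$$

Let $\mathcal H$ be the class of all such plants, and put $b_n=1$ and $f_n=h_n$. Any nondegenerate positive gain interval can be brought to this form by rescaling the states. The $b_i$ can be chosen measurably, by projecting $h_i/x_{i+1}$ onto the interval.

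For a nonempty set $\mathcal I\subset\{1,\dots,n+1\}$ and positive constants $\rho_{i1},\rho_{i2}$, the constraints are

$$-\rho_{i1}<x_i<\rho_{i2}\qquad(i\in\mathcal I).\tag{2}$$

Put $k=\max\mathcal I$ and $\ell=n-k+1$, and let $\rho$ be the smallest constant in (2). An output constraint has $k=1$, full-state constraints have $k=n$, and an input constraint gives $k=n+1$.

A *strategy* assigns to each plant and initial state update times $0=t_0<\dots<t_{N-1}<T$ and a constant input on each *hold* $[t_l,t_{l+1})$, where $t_N=T$. It must be causal: two runs with the same state trajectory on $[0,t]$ have the same update times and input values in $[0,t]$. Continuous monitoring, memory and learning are all permitted.

For an initial set $\mathcal X$, let $N^*(\varepsilon,T)$ be the least $N$ such that some strategy, for every plant in $\mathcal H$ and every $x(0)\in\mathcal X$, uses at most $N$ updates, respects (2) up to time $T$, and achieves $\|x(T)\|\le\varepsilon$.

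**Assumption 2.** The set $\mathcal X$ contains a point with $x_1\ne0$. There is $T_0<T$ such that $N^*(r,T_0)<\infty$ for every $r>0$.

Lemma 5 shows that, for any $T>0$, all sufficiently small balls about the origin satisfy this assumption. Throughout, $O(1)$ denotes a quantity that stays bounded as $\varepsilon\to0$ with the other data fixed.

### B. Exponent Profiles

For integers $N\ge0$, let $P_1(N)=1$ if $N\ge\ell$, and $P_1(N)=0$ otherwise. For $d\ge2$, let

$$P_d(N)=\max\Big\{1-\prod_r\Big(1-\frac{d}{2d-2}P_{d-1}(N_r)\Big):\ \sum_r(N_r+1)\le N\Big\}.\tag{3}$$

The maximum is over finite, possibly empty, lists of integers $N_r\ge0$. For $k\ge3$, define

$$\gamma=\gamma_{n,k}=\max_{N\ge0}\ \frac{-1}{N+1}\ln\Big(1-\frac{P_{k-1}(N)}{k-1}\Big).\tag{4}$$

This maximum exists because the logarithm is bounded. It is positive because $P_{k-1}(n-1)\ge(k-1)2^{2-k}$.

We will describe the state by bounds of the form $|x_i|\lesssim e^{-v_i}$. For $k\ge2$, a *profile* is a vector $v\in\mathbb R^k$ with $v_k\ge0$ whose slopes $s_i=v_i-v_{i+1}$ satisfy $0\le s_1\le\dots\le s_{k-1}$. We extend a profile to indices $i>k$ with the constant slope $s_{k-1}$. With $s_0=0$, its *masses* are

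$$m_r=(k-r)(s_r-s_{r-1})\quad(r<k),\qquad m_k=v_k.$$

Profiles correspond bijectively to nonnegative mass vectors, and for all $i\ge1$,

$$v_i=m_k+\sum_{r<k}m_r\min\Big\{1,\frac{k-i}{k-r}\Big\}.\tag{5}$$

We regard $m_r$ as the content of bin $r$. The total mass is $v_1$, and the constant profile $\mathbf 1$ is a unit mass in bin $k$.

Put $\underline s_1=0$ and $\underline s_j=(s_{j-1}+s_j)/2$ for $2\le j<k$. For $j<k$ and $s\in[\underline s_j,s_j]$, define

$$(S_{j,s}v)_i=\begin{cases}v_i,&i<j,\\ v_{j+1}+(j+1-i)s,&i\ge j.\end{cases}\tag{6}$$

Write $M_jv$ for the choice $s=\underline s_j$ and $Z_jv$ for the choice $s=s_j$. Every $S_{j,s}v$ is a convex combination of these two vectors. Finally, put $M_kv=(v_1,\dots,v_{k-1},0)$.

For $2\le j<k$, the map $M_j$ raises $s_{j-1}$ by $(s_j-s_{j-1})/2$. The map $M_1$ lowers $v_1$ by $s_1$. It follows that these linear maps act on masses as follows.

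- $Z_j$ moves all mass in bins $r>j$ to bin $k$.
- $M_j$ moves a fraction $p_j$ of bin $j$ to bin $j-1$. It moves all other mass in bins $r\ge j$ to bin $k$. Mass sent to bin $0$ is discarded.

The fractions are

$$p_1=\frac1{k-1},\qquad p_j=\frac{k-j+1}{2(k-j)}\quad(2\le j<k),\qquad p_k=1.$$

In particular, all these maps preserve profiles. A *word* $W$ is a finite composition of the letters $M_j$ and $Z_j$. Its cost $c(W)$ counts $\ell$ for each $M_k$ and $1$ for each other letter.

**Lemma 1.** Let $k\ge3$. Every word $W$ and profile $v$ satisfy $(Wv)_1\ge\frac12e^{-\gamma c(W)}v_1$. There is a word $W_*$ in the letters $M_j$, with $M_1$ applied last, such that $W_*\mathbf 1=e^{-\gamma c(W_*)}\mathbf 1$.

*Proof.* Each $P_d$ is nondecreasing, and

$$1-P_d(N+N')\le(1-P_d(N))(1-P_d(N')).\tag{7}$$

This is clear for $d=1$. For $d\ge2$ it follows by concatenating lists in (3).

Let $2\le j\le k$ and $d=k-j+1$. Start with a unit mass in bin $k$, and consider words of cost at most $N$ whose letters have index at least $j$. We claim that the largest mass they deliver to bin $j-1$ is $P_d(N)$, and that it is attained without letters $Z$. For $j=k$ this is immediate, and we proceed by downward induction.

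Read the word in order of application and cut it after each $M_j$. Each piece starts with all undelivered mass in bin $k$. A final piece without $M_j$ delivers nothing.

Consider a piece of cost $N_r+1$ that ends with $M_j$, and cut it further at the letters $Z_j$. Each subpiece uses indices above $j$ and starts with all mass of the bins above $j$ in bin $k$. By induction and (7), the fraction that reaches bin $j$ before the closing $M_j$ is at most $P_{d-1}(N_r)$. The piece therefore delivers a fraction at most $p_jP_{d-1}(N_r)$, and $p_j=d/(2d-2)$. This gives the bound (3). It is attained by concatenating optimal words for $P_{d-1}(N_r)$, each followed by $M_j$. The claim is proved.

Now cut an arbitrary word in the same way with $j=1$. Only $M_1$ discards mass. The first piece retains a fraction at least $1-p_1\ge\frac12$. A later piece of cost $N_r+1$ that ends with $M_1$ retains a fraction at least

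$$1-\frac{P_{k-1}(N_r)}{k-1}\ge e^{-\gamma(N_r+1)}.$$

This proves the inequality.

For $W_*$, take a maximizer $N$ in (4) and an optimal word for $P_{k-1}(N)$, followed by $M_1$. Its cost is exactly $N+1$, since a smaller cost would give a larger ratio in (4). After $M_1$, all remaining mass is in bin $k$. ∎

**Lemma 2.** Let $k\ge3$ and $\Psi(v)=\inf_W e^{\gamma c(W)}(Wv)_1$. For profiles $v,v'$ with masses $m,m'$,

$$\tfrac12v_1\le\Psi(v)\le v_1,\qquad |\Psi(v)-\Psi(v')|\le2\sum_r|m_r-m'_r|,$$

$$\Psi(S_{j,s}v)\ge e^{-\gamma}\Psi(v),\qquad \Psi(M_kv)\ge e^{-\gamma\ell}\Psi(v).$$

*Proof.* The first bounds follow from Lemma 1 and the empty word. The definition gives $\Psi(Mv)\ge e^{-\gamma c(M)}\Psi(v)$ for every letter $M$. This extends to $S_{j,s}$ because $\Psi$, an infimum of linear functions, is concave.

Write $e^{\gamma c(W)}(Wv)_1=\sum_r\alpha_rm_r$. The first $M_1$ in $W$ retains between half and all of any initial mass, and puts it in bin $k$. If there is no $M_1$, all $\alpha_r$ are equal. In either case $\max\alpha_r\le2\min\alpha_r$. Words with $\min\alpha_r>1$ are no better than the empty word and can be omitted. The remaining words have $0\le\alpha_r\le2$, which gives the Lipschitz bound. ∎

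The last preliminary result says that, for suitable gains, a constant input produces cancellation in at most one coordinate at a time. For $\xi\in\mathbb R^{n+1}$ and $t>0$, put

$$E_i(t)=\max_{i\le r\le n+1}|\xi_r|\,t^{r-i}.$$

**Lemma 3.** There is $\delta\in(0,\frac12]$, depending only on $n,\underline b,\bar b$, with the following property. For every $\xi$ and $T$, there are $b^\circ\in[\underline b,\bar b]^{n-1}$ and $t_\circ>0$ such that the solution of

$$\dot x_i=b_i(t)x_{i+1}\quad(i<n),\qquad \dot x_n=\xi_{n+1},\qquad x_i(0)=\xi_i,\tag{8}$$

with any measurable gains in $[\underline b,\bar b]$ that equal $b^\circ$ for $t\ge t_\circ$, satisfies at each $t\in(0,T]$

$$|x_i(t)|\ge\delta E_i(t)\quad\text{for all but at most one }i\le n.\tag{9}$$

The proof is in the Appendix.

## III. OPTIMAL TRIGGER PROGRAM

### A. Controller Design

Set

$$\Gamma=3e^{\bar b}\,n!\,\underline b^{-n},\qquad C=(1+\Gamma)e^{\bar b+1},\qquad \tau_0=\frac1{1+LC}.$$

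Given an index $j\le n$ and positive scales $X_1,\dots,X_{n+1}$, the input and triggering condition are

$$g=-\Gamma X_{n+1}\operatorname{sgn}x_j(t_l),\qquad t_{l+1}=\inf\{t>t_l:x_j(t)=0\}.\tag{10}$$

The hold is skipped if $x_j(t_l)=0$.

**Lemma 4.** Put $\sigma=X_n/X_{n+1}$. Suppose that $\sigma\le X_i/X_{i+1}\le\tau_0$ for $i\le n$, with equality on the left for $i\ge j$. If $|x_i(t_l)|\le X_i$ for $i\le n$, then the hold (10) lasts at most $\sigma$, and $|x_i|\le CX_i$ during it for all $i\le n+1$.

*Proof.* Put $z_i=x_i/X_i$ and $z=(z_1,\dots,z_n)$. Measure time from $t_l$ in units of $\sigma$, and keep the input constant on $[0,1]$. Then

$$z_i'=b_i\frac{\sigma X_{i+1}}{X_i}z_{i+1}+\phi_i,\qquad |\phi_i|\le\sigma L\|z\|,$$

where the bound on $\phi_i$ uses $X_1\le\dots\le X_n$. Gronwall's inequality gives $\|z\|\le C$ on $[0,1]$, and hence $|\phi_i|\le1$.

Suppose $z_j(0)>0$, so that $z_{n+1}=-\Gamma$. Integrating the equations with indices $n,n-1,\dots,j$ gives

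$$z_j(1)\le2e^{\bar b}-\Gamma\underline b^{\,n}/n!<0.$$

Thus $z_j$ vanishes before time $1$. The other sign is symmetric. ∎

We now turn $W_*$ into a schedule. Let $k\ge3$, $c_*=c(W_*)$ and $\lambda=e^{\gamma c_*}$. Apply the letters of $W_*$ successively to $\mathbf 1$. When the current profile is $v$, record pairs of an index and a vector in $\mathbb R^{n+1}$ as follows.

- For $M_j$ with $j<k$, record $(j,M_jv)$.
- For $M_k$, record the $\ell$ pairs $(j,w^j)$, $j=n,n-1,\dots,k$, where
$$w^j_i=v_i-2^{j-k}v_k\max\{i-j+1,0\}.$$

If $\ell\ge1$, then $w^k$ is the extension of $M_kv$. If $\ell=0$, nothing is recorded for $M_k$, which changes only coordinate $n+1$.

Reverse the list and call it $(j_r,u^r)$, $r=1,\dots,c_*$. Put $u^{c_*+1}=\mathbf 1$. Each $u^r$ is nonincreasing and concave in its index, affine on $[j_r,n+1]$, and nonnegative on $[1,k]$. Moreover,

$$u^1=\lambda^{-1}\mathbf 1,\qquad u^r_i\ge u^{r+1}_i\quad(i\le n,\ i\ne j_r).\tag{11}$$

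For $j_r<k$, the inequality follows from (6) and concavity. For $j_r=j\ge k$, it is an equality when $i<j$, and follows from $i-j+1\le2(i-j)$ when $i>j$.

Fix $\kappa>0$ with $\kappa C^{c_*}<\rho$. A *round* with parameters $A>0$ and $0<\tau\le\tau_0$ applies (10) for $r=1,\dots,c_*$, with

$$j=j_r,\qquad X_i=\kappa C^{r-1}\tau^{k-i}e^{-Au^r_i}.$$

These scales satisfy the ratio conditions of Lemma 4, with $\sigma\le\tau$. After hold $r$, coordinate $j_r$ is zero, and by (11) all other states lie within the next scales. Hence a round takes time at most $c_*\tau$ and achieves, for the state coordinates,

$$|x_i|\le\kappa\tau^{k-i}e^{-A/\lambda}\quad\longrightarrow\quad |x_i|\le\kappa C^{c_*}\tau^{k-i}e^{-A}.\tag{12}$$

Throughout the round, $|x_i|\le\kappa C^{c_*}<\rho$ for $i\le k$, so (2) holds.

**Lemma 5.** For every $T'>0$ there is $r_0>0$, independent of $\varepsilon$, with the following property. From any starting time and any state with $\|x\|\le r_0$, accuracy $\varepsilon$ can be guaranteed after time $T'$ while respecting (2). This takes at most $\gamma^{-1}\ln\ln(1/\varepsilon)+O(1)$ updates if $k\ge3$, and at most $n+1$ updates if $k\le2$.

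*Proof.* We may assume $\varepsilon<\rho$. Let $k\ge3$. Choose $\tau\le\tau_0$ with $2c_*\tau<T'$, and put $K_0=c_*\ln C+k\ln2$. Run rounds $\nu=0,1,\dots$ with time parameter $2^{-\nu}\tau$ and

$$A_\nu=\lambda^\nu+\frac{\lambda K_0}{\lambda-1}.$$

Since $A_{\nu+1}/\lambda=A_\nu-K_0$, the conclusion of (12) for one round implies its hypothesis for the next. The first hypothesis holds with $r_0=\kappa\tau^ke^{-A_0/\lambda}$. The total duration is less than $T'$.

After round $\nu$ we have $\|x\|\le C'2^{n\nu}e^{-\lambda^\nu}$ for a constant $C'$. Stop when this bound is at most $\varepsilon e^{-(\bar b+L)T'}$, and hold $g=0$. Gronwall's inequality keeps $\|x\|\le\varepsilon$ until the deadline. The number of rounds is $\ln\ln(1/\varepsilon)/\ln\lambda+O(1)$, and each uses at most $c_*=\gamma^{-1}\ln\lambda$ updates.

For $k\le2$, use the construction with $k=2$ and the word that applies $M_2$ and then $M_1$. This word has cost $n$ and sends $\mathbf 1$ to $0$. Thus $u^1=0$, and the hypothesis of (12) no longer involves $A$. One round with large $A$, followed by $g=0$, suffices. ∎

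### B. Arbitrary Event-Triggered Strategies

Let $k\ge3$. Fix an initial state with $x_1(0)\ne0$, and a strategy that solves the task with a bounded number of updates. We construct a plant $h_i=b_i(t)x_{i+1}$ $(i<n)$, $h_n=0$, for which every hold ends in a state satisfying (9).

Start with any constant admissible gains. At an update time $t_l$, let $\xi$ consist of the state and the newly chosen input, and take $b^\circ,t_\circ$ from Lemma 3. With a smooth cutoff, change the gains only for $t>t_l$, so that they equal $b^\circ$ for $t\ge t_l+t_\circ$. By causality, the run through $t_l$ and the input chosen there are unchanged. Repeat at the next update. The construction ends after finitely many steps and gives a plant in $\mathcal H$.

Since $x_k$ is constrained, integration gives $|x_i|\le R$ for $i\le k$ throughout this run. The constant $R$ does not depend on the strategy or on $\varepsilon$.

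Consider one hold, of duration $t=e^{-s}$, so that $s\ge-\ln T$. Let $\xi$ and $\xi^+$ be its initial and final states, both with the held input as coordinate $n+1$. Define

$$a_i=\ln\frac R{|\xi_i|},\qquad a_i^+=\ln\frac R{|\xi_i^+|},\qquad F_i=\ln\frac R{E_i(t)}=\min_{r\ge i}\{a_r+(r-i)s\},$$

allowing the value $+\infty$. Put $K=\max\{\ln(1/\delta),\bar b+\ln2\}$ and $K'=2K+\max\{0,\ln T\}$.

Call $j$ *exceptional* if $|\xi_j^+|<\delta E_j(t)$. There is at most one such index, and it is at most $n$. Every other index satisfies

$$a_i\ge F_i\ge a_i^+-K.\tag{13}$$

Integration of (8) gives $|\xi_j^+-\xi_j|\le e^{\bar b}tE_{j+1}(t)$. If $|\xi_j|\ge2e^{\bar b}tE_{j+1}(t)$, then $|\xi_j^+|\ge E_j(t)/2$, so $j$ is not exceptional. An exceptional index therefore has $F_{j+1}<\infty$ and $a_j\ge F_{j+1}+s-K$. For this index, the affine function $\Lambda(i)=F_{j+1}+(j+1-i)s$ satisfies

$$a_i\ge\Lambda(i)-K\quad(i\ge j),\qquad \Lambda(j\pm1)\ge a^+_{j\pm1}-K.\tag{14}$$

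The bound at $j-1$ is asserted only for $j\ge2$. It follows from $F_{j-1}\le F_{j+1}+2s$ and (13).

Now let $v$ be a profile with slopes $s_i$, and suppose that $a_i^+\ge v_i$ for $i\le k$. We transfer this bound to the beginning of the hold.

**Case 1: Active hold.** There is an exceptional index $j<k$, and $s\le s_j$. With $s'=\max\{s,\underline s_j\}$, we claim that

$$a_i\ge(S_{j,s'}v)_i-K'\qquad(i\le n).\tag{15}$$

For $i<j$, use (13). For $i\ge j$, use (14) in one of three ways.

- If $s\ge\underline s_j$, then $\Lambda(i)\ge v_{j+1}+(j+1-i)s-K$.
- If $s<\underline s_j$ and $j\ge2$, then $\Lambda(i)\ge v_{j-1}-(i-j+1)\underline s_j-K=(M_jv)_i-K$.
- If $s<0$ and $j=1$, then $\Lambda(i)\ge v_2-K-\ln T$, and $(M_1v)_i=v_2$.

**Case 2: Passive hold.** Every other hold is called passive, and satisfies

$$a_i\ge v_i-K'\qquad(i<k).\tag{16}$$

Only an exceptional $j<k$ needs checking. In that case $s>s_j$, and (14) gives $a_j\ge v_{j+1}+s_j-2K=v_j-2K$.

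**Case 3: Passive hold with bounds beyond $k$.** Suppose in addition that $a_i^+\ge v_i-D$ for $i\le r$, where $k<r\le n$ and $D\ge0$. Then

$$a_i\ge v_i-D-K'\qquad(i<r).\tag{17}$$

Only an exceptional $j$ with $k\le j<r$ needs checking. Both $\Lambda$ and $v$ are affine on $[j-1,j+1]$, so averaging the two bounds on $\Lambda(j\pm1)$ in (14) proves the claim.

### C. Optimality Analysis

**Theorem 1.** Consider system (1) with constraints (2), under Assumptions 1 and 2. If $k\le2$, then $N^*(\varepsilon,T)$ is bounded as $\varepsilon\to0$. If $3\le k\le n+1$, then

$$N^*(\varepsilon,T)=\frac1{\gamma_{n,k}}\ln\ln\frac1\varepsilon+O(1),\tag{18}$$

with $\gamma_{n,k}$ given by (3) and (4).

*Proof.* For the upper bounds, take $r_0$ from Lemma 5 with $T'=T-T_0$. By Assumption 2, the ball of radius $r_0$ is reached at time $T_0$ with a number of updates independent of $\varepsilon$. Then apply Lemma 5.

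For the lower bound, let $\varepsilon<R$ and consider the run constructed in Section III-B. Suppose it has $N$ holds, and write $a_i(t)=\ln(R/|x_i(t)|)$. Define constants

$$D_0=(1+nk^2)K',\qquad D_{q+1}=(1+nk^2)(D_q+K').$$

Going backward in time, we attach to each $t_l$ a profile $v$ and an integer $q\ge0$ such that:

1. $a_i(t_l)\ge v_i$ for $i\le\min\{k,n\}$;
2. if $q<\ell$, then $a_i(t_l)\ge v_i-D_q$ for $i\le n-q$;
3. if $q\ge\ell$, then $v_k=0$.

At $t_N=T$, take $q=0$ and $v=\ln(R/\varepsilon)\mathbf 1$, followed by $M_k$ if $\ell=0$.

Suppose $(v,q)$ is given at $t_{l+1}$. The preceding hold satisfies $a_i^+\ge v_i$ for $i\le k$. When $k=n+1$, the last of these inequalities follows from property 3 and the input constraint. Define $u$, $q'$ and $D$ by the following table.

| Hold | $u$ | $q'$ | $D$ |
|---|---|---|---|
| Active | $S_{j,s'}v$, followed by $M_k$ if $\ell=0$ | $0$ | $K'$ |
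| Passive, $q+1<\ell$ | $v$ | $q+1$ | $D_q+K'$ |
| Passive, $q+1\ge\ell$ | $M_kv$ | $q+1$ | $K'$ |

By (15)–(17) and $|x_k|\le R$, we have $a_i(t_l)\ge u_i-D$ for $i\le\min\{k,n\}$. If $q'<\ell$, this also holds for $i\le n-q'$. If $q'\ge\ell$, then $u_k=0$. In all cases $D\le D_\ell$.

To remove the error $D$, let $v'$ be the profile with masses $\max\{m_r(u)-kD,0\}$. For $i\le k$, every nonzero weight in (5) is at least $1/k$. Hence $v'_i\le\max\{u_i-D,0\}$, which gives property 1 because $a_i(t_l)\ge0$. For all $i\le n$, formula (5) gives $|v_i'-u_i|\le nk^2D$, which gives property 2. Property 3 is preserved. We attach $(v',q')$ to $t_l$.

For the pair $(v,q)$ attached to $t_l$, define

$$\Phi_l=\begin{cases}e^{-\gamma q}\Psi(v),&q<\ell,\\ \Psi(v),&q\ge\ell.\end{cases}$$

Lemma 2 gives

$$\Phi_l\ge e^{-\gamma}\Phi_{l+1}-2k^2D_\ell.\tag{19}$$

The last term accounts for replacing $u$ by $v'$. The factor $e^{-\gamma}$ is immediate in the first two rows of the table. In the third row, either $q+1=\ell$ and $\Psi(M_kv)\ge e^{-\gamma}e^{-\gamma q}\Psi(v)$, or $q\ge\ell$ and $M_kv=v$.

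Finally, $\Phi_0\le a_1(0)<\infty$ and $\Phi_N\ge\frac12\ln(R/\varepsilon)$. Iterating (19) yields

$$\frac12\ln\frac R\varepsilon\le e^{\gamma N}\Big(a_1(0)+\frac{2k^2D_\ell}{1-e^{-\gamma}}\Big).$$

Taking logarithms completes the proof. ∎

Thus the deadline, the widths of the constraints and the size of the uncertainty affect only the additive term in (18). The same law holds for time-invariant plants in the following tracking problem.

**Corollary 1.** Replace $\mathcal H$ by the class of plants

$$\dot\chi_1=c_0+B_1(\bar\chi_2)\chi_2,\qquad \dot\chi_i=B_i(\bar\chi_{i+1})\chi_{i+1}\quad(1<i<n),\qquad \dot\chi_n=g,$$

where $c_0$ is known and the $B_i$ are unknown smooth functions with values in $[\underline b,\bar b]$. For the reference $c_0t$, put $x_1=\chi_1-c_0t$ and $x_i=\chi_i$ for $i\ge2$. Suppose that $2\in\mathcal I$, that $c_0>\bar b\rho_{21}$, and that Assumption 2 holds for this class. Then the conclusions of Theorem 1 hold.

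*Proof.* The error systems belong to $\mathcal H$, so Lemma 5 gives the upper bounds. On any run that respects (2), we have $\dot\chi_1\ge c_0-\bar b\rho_{21}>0$. In Section III-B, take the gains to be functions of $\chi_1$. At each update, change them only beyond $\chi_1(t_l)$, so that they equal $b^\circ$ beyond $\chi_1(t_l)+(c_0-\bar b\rho_{21})t_\circ$. The past is unchanged, and the transition ends within time $t_\circ$. Lemma 3 applies, and the rest of the proof is the same. ∎

**Theorem 2.** For $3\le k\le n+1$,

$$\frac{n-k+3}{8}\,2^k\le\frac1{\gamma_{n,k}}\le\frac{n-k+8}{3}\,2^k.\tag{20}$$

Moreover, $2^{-n}/\gamma_{n,n}$ converges as $n\to\infty$ to a limit in $[3/4,\,8/3]$.

*Proof.* For fixed $\ell$, put

$$\mu_d=\frac{2^{d-1}}d\max_N\frac{P_d(N)}{N+1}.$$

Using $1-\prod_r(1-y_r)\le\sum_ry_r$ in (3) shows that $\mu_d$ is nonincreasing. Also $\mu_2=1/(\ell+2)$. Since $y\le-\ln(1-y)\le y/(1-y)$, definition (4) gives

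$$\mu_{k-1}\le2^{k-2}\gamma_{n,k}\le\frac{k-1}{k-2}\,\mu_{k-1}.\tag{21}$$

For a lower bound on $\mu_d$, use $J_d$ equal entries in (3), where $J_d=2$ for even $d\ge6$ and $J_d=1$ otherwise. Starting from $N_1=\ell$ and $\pi_1=1$, set

$$N_d=J_d(N_{d-1}+1),\qquad y_d=\frac{d\,\pi_{d-1}}{2d-2},\qquad \pi_d=1-(1-y_d)^{J_d}.$$

Then $P_d(N_d)\ge\pi_d$. With $H_d=J_1\cdots J_d$, induction gives

$$\frac{N_d+1}{H_d}=\ell+\sum_{i\le d}\frac1{H_i}\le\ell+7,\qquad \pi_d=H_d\,d\,2^{1-d}\prod_{i\le d,\ J_i=2}\Big(1-\frac{y_i}2\Big).$$

In particular, $y_{6+2r}\le(6+2r)2^{-5-r}$ for $r\ge0$. These bounds sum to $1/2$, so the product is at least $3/4$. Therefore

$$\frac3{4(\ell+7)}\le\mu_d\le\frac1{\ell+2}\qquad(d\ge2).$$

Together with (21), this proves (20). For $k=n$ we have $\ell=1$, so $\mu_d$ decreases to a limit in $[3/32,1/3]$. The last assertion follows from (21). ∎

## IV. ILLUSTRATIVE EXAMPLE

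Take $n=k=3$, so that position, velocity and acceleration may all be constrained. The optimal word acts by

$$(1,1,1)\xrightarrow{M_3}(1,1,0)\xrightarrow{M_2}(1,\tfrac12,0)\xrightarrow{M_1}(\tfrac12,\tfrac12,\tfrac12).$$

Table I shows the resulting round from an error of size $\eta$, with constants and powers of $\tau$ omitted. The constraint on $x_3$ limits the braking in the second hold, which leaves a position error of order $\eta^2$. Three updates square the error, and Theorem 1 shows that no strategy sustains a better rate.

**TABLE I. One optimal round for $n=k=3$**

| Trigger | Input size | Duration bound | State bounds afterward |
|---|---|---|---|
| $x_1=0$ | $\eta$ | $1$ | $(0,\eta,\eta)$ |
| $x_2=0$ | $\eta^{-1}$ | $\eta$ | $(\eta^2,0,1)$ |
| $x_3=0$ | $\eta^{-2}$ | $\eta^2$ | $(\eta^2,\eta^2,0)$ |

Further values follow directly from (3) and (4).

- For $k=3$, $P_2(N)$ jumps from $0$ to $1$ at $N=n-1$.
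- For $k=4$, $P_3(N)=1-4^{-\lfloor N/(n-1)\rfloor}$. The maximum is at $N=n-1$, because $\ln(3/2)/(2n-1)<\ln(4/3)/n$.
- For $n=k=5$, $P_4(N)$ vanishes for $N<4$ and equals $\frac12,\frac12,\frac12,\frac58,\frac34,\frac34$ for $N=4,\dots,9$. For $N\ge10$, the ratio in (4) is at most $\ln(4/3)/11<\ln(8/7)/5$. The maximum is at $N=4$.

**TABLE II. Exact coefficients of $\ln\ln(1/\varepsilon)$**

| Order | Largest constrained index | Coefficient |
|---|---|---|
| $n\ge2$ | $k\le2$ | $0$ |
| $n\ge2$ | $k=3$ | $n/\ln2\approx1.44\,n$ |
| $n\ge3$ | $k=4$ | $n/\ln(4/3)\approx3.48\,n$ |
| $n=5$ | $k=5$ | $5/\ln(8/7)\approx37.4$ |

In these cases the controller visits the coordinates in the cyclic order $1,\dots,n$. For general $k\ge3$, that order gives the coefficient $-n/\ln(1-2^{2-k})$ in our design, and it is not always optimal. For $n=k=8$, it multiplies the error exponent by $64/63$ in 8 updates, for a coefficient of about $508.0$. The order $1,2,\dots,8,2,\dots,8$ multiplies it by $4096/3975$ in 15 updates, for a coefficient of about $500.2$. By Theorem 2, the cyclic design loses a factor of order $n$ under full-state constraints.

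## V. CONCLUSION

Under Assumptions 1 and 2, the leading term of the minimal update count is determined by the order of the system and the largest constrained index. The count is bounded when that index is at most two. Otherwise it follows (18), with a coefficient that grows exponentially in the index.

The controller relies on exact measurements and on uncertainty that vanishes at the target. As $\varepsilon\to0$, its holds become short, and variables of index above $k$ may become large. The lower bound uses smooth gains with no prescribed bound on their derivatives. For time-invariant plants regulated to a constant set point, we have proved only the upper bound. Whether learning can reduce the count in that case remains open.

## APPENDIX: PROOF OF LEMMA 3

In Steps 1–3, implied constants depend only on $n,\underline b,\bar b$.

**Step 1: Random constant gains.** Choose $\zeta\in(1,2]$ with $\zeta^2\le\min\{\bar b,1/\underline b\}$. Let $\beta$ be uniformly distributed on $[1,\zeta]^{n+1}$, and put

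$$Q_i(t)=\sum_{r=i}^{n+1}\frac{\beta_r\xi_rt^{r-i}}{(r-i)!},\qquad \omega=\frac{\beta_{n+1}}{\beta_n},\qquad b_i^\circ=\frac{\beta_{i+1}}{\omega\beta_i}.$$

Then $b_i^\circ\in[\underline b,\bar b]$ and $b_n^\circ=1$. The functions $y_i(t)=Q_i(t/\omega)/\beta_i$ solve (8) with these constant gains. Also $E_i(t/\omega)\ge2^{-n}E_i(t)$. To prove (9) for $y$, it therefore suffices to find $\beta$ and a uniform $\delta_1>0$ such that the two inequalities

$$|Q_i(t)|<\delta_1E_i(t),\qquad |Q_j(t)|<\delta_1E_j(t)\tag{22}$$

never hold together, for $i<j\le n$ and $t>0$. Pairs with $E_j\equiv0$ can be ignored.

**Step 2: A fixed time.** Let $\delta_1\le1/(2\,n!)$, and let $r\ge j$ attain the maximum defining $E_j(t)$. The corresponding term of $Q_j$ has modulus at least $E_j(t)/n!$. Thus (22) is impossible unless another index $r'\ge j$ satisfies

$$\frac1{4n\cdot n!}\le\frac{|\xi_{r'}|t^{r'}}{|\xi_r|t^r}\le1.\tag{23}$$

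Suppose such an index exists. Regard $Q_i(t)/E_i(t)$ and $Q_j(t)/E_j(t)$ as linear forms in $\beta$. We show that their coefficient matrix has a $2\times2$ minor bounded away from zero.

If $E_i(t)$ is attained at an index $r''<j$, the columns $r''$ and $r$ form a triangular matrix whose determinant has modulus at least $(n!)^{-2}$. Otherwise $E_i(t)=t^{j-i}E_j(t)$. The columns $r$ and $r'$ then give a determinant of modulus at least

$$\frac1{4n\cdot n!}\left|\frac1{(r-i)!\,(r'-j)!}-\frac1{(r'-i)!\,(r-j)!}\right|.$$

This is nonzero because $(r-i)!/(r-j)!$ is strictly increasing in $r\ge j$. There are only finitely many choices of indices, so the lower bound is uniform.

After conditioning on the other coordinates of $\beta$, (22) confines two coordinates to a parallelogram of area $O(\delta_1^2)$. At a fixed time, (22) therefore has probability $O(\delta_1^2)$.

**Step 3: All times.** Condition (23) confines $\ln t$ to at most $(n+1)^2$ intervals, each of length at most $\ln(4n\cdot n!)$. These intervals do not depend on $\beta$. Cover them by a $\delta_1$-net with $O(1/\delta_1)$ points.

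Each $Q_i/E_i$ is uniformly Lipschitz in $\ln t$. Indeed, $|Q_i|+t|Q_i'|=O(E_i)$, and $\ln E_i$ is $n$-Lipschitz in $\ln t$. Hence, if (22) holds at some time, it holds at a net point with $O(\delta_1)$ in place of $\delta_1$. By Step 2, the probability that this occurs for some pair $i<j$ is $O(\delta_1)$. For a sufficiently small uniform $\delta_1$, this is less than one.

Fix a $\beta$ for which (22) never occurs. Then $y$ satisfies (9) for all $t>0$, with constant $\delta_2=2^{-n-1}\delta_1$.

**Step 4: The initial transition.** For arbitrary admissible gains, iterated integration of (8) gives

$$x_i(t)=\sum_{r\ge i}\xi_rI_{ir}(t),\qquad \frac{(\underline bt)^{r-i}}{(r-i)!}\le I_{ir}(t)\le\frac{(\bar bt)^{r-i}}{(r-i)!}.$$

For small $t$, the first nonzero term dominates. Thus there is $t_*\in(0,T]$, depending on $\xi$ but not on the gains, such that

$$|x_i(t)|\ge\frac{\underline b^{\,n}}{2\,n!}E_i(t)\qquad(i\le n,\ 0<t\le t_*).$$

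On $[t_*,T]$, each $E_i$ is either identically zero or bounded away from zero. As $t_\circ\to0$, Gronwall's inequality gives $x\to y$ uniformly on $[0,T]$, and uniformly over the gains on $[0,t_\circ]$. For sufficiently small $t_\circ$, (9) therefore holds on $[t_*,T]$ with constant $\delta_2/2$. The lemma follows with $\delta=\min\{\delta_2/2,\ \underline b^{\,n}/(2\,n!)\}$. ∎

## REFERENCES

[1] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[2] Y. Song, Y. Wang, J. Holloway and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

[3] Y. J. Liu and S. C. Tong, "Barrier Lyapunov functions-based adaptive control for a class of nonlinear pure-feedback systems with full state constraints," *Automatica*, vol. 64, pp. 70–75, 2016.

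[4] Z. Wang, X. Wang and N. Pang, "Adaptive fixed-time control for full state-constrained nonlinear systems: Switched-self-triggered case," *IEEE Trans. Circuits Syst. II*, vol. 71, no. 2, pp. 752–756, 2024.

[5] L. Xing, C. Wen, Z. Liu, H. Su and J. Cai, "Event-triggered adaptive control for a class of uncertain nonlinear systems," *IEEE Trans. Autom. Control*, vol. 62, no. 4, pp. 2071–2076, 2017.

[6] C. Gong, Z. Wang, G. Jiang, X. Wang and Y. Ji, "Effective fixed-time control for constrained nonlinear system," arXiv:2505.20870, 2025.

[7] M. Caponigro, R. Ghezzi, B. Piccoli and E. Trélat, "Regularization of chattering phenomena via bounded variation controls," arXiv:1303.5796.

[8] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, no. 5, pp. 823–830, 2005.

[9] E. Serpelloni, M. Maggiore and C. Damaren, "Bang-bang hybrid stabilization of perturbed double-integrators," *Automatica*, vol. 69, 2016.

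[10] M. J. Khojasteh, P. Tallapragada, J. Cortés and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[11] O. F. Abdel Aal, J. Chen, J. Viola and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[12] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[13] H. T. Kung and J. F. Traub, "Optimal order of one-point and multipoint iteration," *J. ACM*, vol. 21, no. 4, pp. 643–651, 1974.

[14] N. Guglielmi and V. Protasov, "Exact computation of joint spectral characteristics of linear operators," *Found. Comput. Math.*, vol. 13, pp. 37–97, 2013.
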